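# Diophantine convergence rates for errors-in-variables regression with several Fourier-oscillating noises

Claude

*Autonomous unpublished manuscript*

**Abstract** We ask how independent Fourier-oscillating noises interact in errors-in-variables regression when the design is not compactly supported. For a sum of uniform errors in arbitrary directions of $\mathbb R^d$, we determine the minimax rate at a Lebesgue point of order $s$, up to a logarithmic factor, by the volumes of Bohr sets. For two errors on the line, we find the exact order at every sample size. It is governed by the continued fraction of the ratio of the two widths.

**Keywords** Bohr set · Diophantine approximation · Errors-in-variables · Fourier-oscillating noise · Minimax rate

## 1 Introduction

Suppose that we observe $n$ independent copies $(W_j,Y_j)$ of a pair $(W,Y)\in\mathbb R^d\times\mathbb R$ with

$$Y=m(X)+\varepsilon,\qquad W=X+\delta. \tag{1}$$

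Here $X,\varepsilon,\delta$ are independent and $E\varepsilon=0$. The design density $f_X$ is unknown and the noise density $f_\delta$ is known. We wish to estimate $m(x)$ and $f_X(x)$ at a given point $x$. Fourier transforms are normalized by $f^{ft}(t)=\int f(u)e^{2\pi it\cdot u}du$.

Fan and Truong (1993) find the optimal rates when $f_\delta^{ft}$ has no zeros. Noises with zeros are treated by Devroye (1989), Hall and Meister (2007) and Delaigle and Meister (2011). Guo and Liu (2017) prove strong consistency at Lebesgue points for noises whose transform oscillates with one period along each coordinate axis. They use a finite inversion formula that needs a compactly supported design, and their Remark 2 explains why this assumption is hard to drop.

For density estimation on the line, Belomestny and Goldenshluger (2021) allow several periods. They show that the zeros do not affect the rate if $X$ has enough moments. Goldenshluger and Kim (2021) study heavy tails when $\delta$ is a sum of $r$ uniform errors of equal width. Over a Hölder ball of order $s$ they prove the lower bound $n^{-s/(2rs+2r+1)}$. They attain it under the additional condition $f_X(u)\lesssim1/|u|$, which they were unable to remove.

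The sum of two oscillating noises usually has two periods. For a compactly supported design, the relation between them is irrelevant (Remark 1 below). *Do the periods interact when the design is unrestricted?* We answer this for all noises

$$\delta=\sum_{i=1}^rU_ib_i,\qquad f_\delta^{ft}(t)=\prod_{i=1}^r\frac{\sin(\pi b_i\cdot t)}{\pi b_i\cdot t}, \tag{2}$$

where the $U_i$ are independent and uniform on $[-1/2,1/2]$, and the nonzero vectors $b_i$ span $\mathbb R^d$.

The periods do interact, through their arithmetic. For two errors of widths $1$ and $\theta$ on the line, a compactly supported design permits the rate $n^{-s/(2s+5)}$. Without that restriction we obtain the following.

| $\theta$ | Minimax rate |
|---|---|
| rational | $n^{-s/(4s+7)}$ |
| badly approximable, such as $\sqrt2$ | $n^{-s/(2s+6)}$ for $s\ge1$, and $n^{-2s/(5s+11)}$ for $s\le1$ |
| Liouville | the exponent oscillates between $s/(4s+7)$ and $s/(2s+5)$ |

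For irrational $\theta$ all zeros of $f_\delta^{ft}$ are simple, so multiplicity does not explain these losses. The closest phenomenon known to us is due to Johnstone and Raimondo (2004). In their white noise model on the circle, the $L^2$ rate depends on the ratio of one boxcar width to the circumference. Model (1) has no periodicity, and our rates also depend on the constraint that the design has total mass one.

Section 2 gives an upper bound for every noise (2), and Sect. 3 matches it up to a logarithmic factor. Section 4 finds the exact order for two errors. Section 5 evaluates the rate for generic widths and for lattice directions. Section 6 contains closing comments.

We write $\|y\|$ for the distance from $y\in\mathbb R$ to $\mathbb Z$, $|E|$ for the Lebesgue measure of a set, and $g_H(u)=H^dg(Hu)$. The relation $a\lesssim b$ means $a\le cb$, and $a\sim b$ means $a\lesssim b\lesssim a$. The constants may depend on the noise and on the function class, but never on $n$ or on the parameters $H,\gamma$ below.

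## 2 An upper bound by Bohr sets

Fix $s>0$ and a constant $M$, sufficiently large in terms of $s$ and the noise. Following Calderón and Zygmund (1961), we call $x$ a *Lebesgue point of order $s$* of $g\in L^1(\mathbb R^d)$ if some polynomial $P$ of degree less than $s$ satisfies $P(0)=g(x)$ and

$$\int_{|u|\le h}|g(x+u)-P(u)|\,du\le Mh^{d+s}\qquad\text{for all }h>0. \tag{3}$$

Let $\mathcal P$ consist of all models (1) such that $EY^2\le M$, $f_X(x)\ge1/M$, and (3) holds for both $f_X$ and $p:=mf_X$. The symbol $R_n$ denotes either of the minimax risks

$$\inf_{\hat m_n}\sup_{\mathcal P}\big(E|\hat m_n-m(x)|^2\big)^{1/2},\qquad \inf_{\hat f_n}\sup_{\mathcal P}\big(E|\hat f_n-f_X(x)|^2\big)^{1/2}.$$

Every result below holds for both.

As in Devroye (1989), our estimator omits some frequencies near the zeros of $f_\delta^{ft}$. Let $K$ be an even Schwartz function such that $0\le K^{ft}\le1$, $K^{ft}=1$ near $0$, and $K^{ft}=0$ outside the unit ball. For $H\ge1$, split the ball $\{|t|\le H\}$ into symmetric sets $D$ and $E$, with $1/f_\delta^{ft}$ integrable on $E$. Define

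$$L(u)=\int_Ee^{2\pi it\cdot u}\frac{K^{ft}(t/H)}{f_\delta^{ft}(t)}\,dt, \tag{4}$$

$$\hat f_n=\frac1n\sum_{j=1}^nL(W_j-x),\qquad \hat p_n=\frac1n\sum_{j=1}^nY_jL(W_j-x),\qquad \hat m_n=\frac{\hat p_n}{\max(\hat f_n,1/M)}.$$

The variance bound in the next lemma is a form of the Hausdorff–Young inequality for amalgam spaces (Holland 1975).

**Lemma 1** *Partition $E$ into finitely many sets $E_k$ of diameter $O(1)$, such that each unit ball meets $O(1)$ of them. Let $L_k$ be the integral (4) over $E_k$. Then*

$$R_n\lesssim H^{-s}+|D|+\Big(\frac1n\sum_k\|L_k\|_\infty^2\Big)^{1/2}.$$

*Proof* The kernel $K_H$ reproduces polynomials. Applying (3) on dyadic shells gives $|K_H*p(x)-p(x)|\lesssim H^{-s}$. Since $\|p\|_1\le\sqrt M$, the case $H=1$ also gives $|m(x)|\lesssim1$. From $E(Ye^{2\pi it\cdot W})=p^{ft}(t)f_\delta^{ft}(t)$ we get

$$|E\hat p_n-K_H*p(x)|\le\int_D|p^{ft}|\lesssim|D|.$$

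The density $f_\delta$ is bounded and compactly supported. Hence $f_\delta\le\omega$ for an integrable $\omega$ whose Fourier transform has compact support. The integral $\int L_k(u+y)\overline{L_l(u+y)}\omega(y)dy$ vanishes unless $E_k$ and $E_l$ are within a bounded distance. Therefore

$$E\big[Y^2L(W-x)^2\big]\le M\sup_u\int|L(u+y)|^2\omega(y)dy\lesssim\sum_k\|L_k\|_\infty^2.$$

The same bounds hold for $\hat f_n$. Finally, $|\hat m_n-m(x)|\le M|\hat p_n-p(x)|+M|m(x)||\hat f_n-f_X(x)|$. □

For $H\ge1$ and $\gamma\in(0,1]^r$, define the Bohr set $B$ and its central part $C$ by

$$B=B(H,\gamma)=\{t:|t|\le H,\ \|b_i\cdot t\|\le\gamma_i\ \text{for all }i\},$$

$$C=C(\gamma)=\{t:|t|\le1,\ |b_i\cdot t|\le\gamma_i\ \text{for all }i\}.$$

The following estimates come from the standard pigeonhole argument for Bohr sets (Tao and Vu 2006, Sect. 4.4).

**Lemma 2** *(i) $|B|\gtrsim H^d\prod_i\gamma_i$. (ii) $|B(\lambda H,\lambda\gamma)|\lesssim\lambda^{d+r}|B|$ for $\lambda\ge1$. (iii) $|B\cap I|\lesssim|C|$ for every unit cube $I$.*

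*Proof* Call a set small if its diameter is at most $H$ and each $b_i\cdot t$ stays on it, modulo one, in an arc of length $\gamma_i$. A small set lies in a translate of $B$. The ball of radius $H/2$ splits into $O(\prod_i\gamma_i^{-1})$ small sets, and $B(\lambda H,\lambda\gamma)$ splits into $O(\lambda^{d+r})$ of them. This gives (i) and (ii).

The set $B\cap I$ splits into $O(1)$ small sets of diameter at most $\min\{1,1/(2\max_i|b_i|)\}$. Each of these lies in a translate of $C$, which gives (iii). □

Put $T_i=\max_{t\in B}|b_i\cdot t|$ and

$$A=A(H,\gamma)=|B|\,|C|\prod_{i=1}^r\Big(\frac{T_i}{\gamma_i}\Big)^2,\qquad V(H)=\sup\{A(H,\gamma):|B(H,\gamma)|\ge H^{-s}\},$$

with $\sup\emptyset=0$. The rate will be expressed through

$$H_n=\inf\{H\ge1:H^{2s}V(H)\ge n\}. \tag{5}$$

The function $V$ is nondecreasing, and it is finite because $|B|\lesssim H^d\min_i\gamma_i$. Taking all $\gamma_i=1$ gives $V(H)\gtrsim H^{2r+d}$ for large $H$. Thus $H_n\to\infty$ and $\log H_n\lesssim\log n$.

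**Theorem 1** *For every noise (2) and all large $n$, $R_n\lesssim H_n^{-s}(\log n)^r$.*

*Proof* Take $H=H_n/2$, so that $V(H)\le nH^{-2s}$, and let $J=\lceil(s+d)\log_2H\rceil$. For $\gamma\in\{2^{-1},\dots,2^{-J}\}^r$, put

$$E^\gamma=\{|t|\le H:\gamma_i/2<\|b_i\cdot t\|\le\gamma_i\ \text{for all }i\}\subset B(H,\gamma).$$

These sets cover the ball except for a set of measure $O(H^d2^{-J})=O(H^{-s})$. Let $E$ be the union of those $E^\gamma$ for which $|B(H,\gamma)|\ge H^{-s}$. Then $|D|\lesssim J^rH^{-s}$.

Partition $E$ by the unit cubes $I_k$ of the integer grid. On $E^\gamma$ we have $1/|f_\delta^{ft}|\lesssim\prod_i(T_i/\gamma_i)$. Summing over the retained $\gamma$, Minkowski's inequality and Lemma 2(iii) give

$$\Big(\sum_k\|L_k\|_\infty^2\Big)^{1/2}\lesssim\sum_\gamma\Big(\prod_i\frac{T_i}{\gamma_i}\Big)\Big(\sum_k|B\cap I_k|^2\Big)^{1/2}\lesssim\sum_\gamma A(H,\gamma)^{1/2}\le J^rV(H)^{1/2}.$$

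Lemma 1 completes the proof. □

*Remark 1* If $X$ lies in a fixed compact set, the inversion of Delaigle and Meister (2011) and Guo and Liu (2017) can be applied factor by factor. Change signs so that all $b_i$ lie in an open half-space, and take instead a kernel $K\in C_c^\infty$ of high order. The locally finite sum

$$L(u)=\sum_{k_1,\dots,k_r\ge0}(\partial_{b_1}\cdots\partial_{b_r}K_H)\Big(u-\sum_i(k_i+\tfrac12)b_i\Big)$$

satisfies $EL(u+\delta)=K_H(u)$ by telescoping. Only $O(1)$ terms meet the data. This gives the rate $n^{-s/(2s+2r+d)}$ for every choice of the $b_i$.

## 3 A matching lower bound

Belomestny and Goldenshluger (2021) and Goldenshluger and Kim (2021) obtain lower bounds from heavy-tailed designs for a single period. For several periods we need a perturbation whose spectrum is concentrated on a whole Bohr set. The additive structure of that set keeps the mass of the perturbation small.

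Let $C^\circ=\{u:|t\cdot u|\le1\text{ for all }t\in C\}$ be the polar body of $C$. Since $C\subset B$, it contains the unit ball and all the vectors $b_i/\gamma_i$ and $b_i/T_i$. The Blaschke–Santaló inequality gives $|C||C^\circ|\lesssim1$.

**Lemma 3** *For $H\ge1$ and $\gamma\in(0,1]^r$, there are real functions $G,\bar G\in C_c^\infty(\mathbb R^d)$ such that*

*(i) $|G|\le\bar G$, $\int G=0$, $\int\bar G\lesssim1/|B|$ and $\operatorname{supp}G\subset(2r+2)C^\circ$;*

*(ii) $|G(u)-1|\lesssim(H|u|)^s$, and $\|\partial^\beta G\|_\infty+\|\partial^\beta\bar G\|_\infty\lesssim H^{|\beta|}$ for $|\beta|\le\lceil s\rceil$;*

*(iii) $\|G*f_\delta\|_2^2\lesssim|C|/A$.*

*Proof* Choose $t_i\in B$ with $|b_i\cdot t_i|=T_i$, and consider $t^*=\sum_ik_it_i$ with $k_i\in\{1,\dots,4r+1\}$. When the other coefficients are fixed, at most four values of $k_i$ give $|b_i\cdot t^*|<2T_i$. So some choice has $|b_i\cdot t^*|\ge2T_i$ for all $i$. With $\lambda=r(4r+1)+1$, every $t\in t^*+B$ then satisfies

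$$|t|\le\lambda H,\qquad\|b_i\cdot t\|\le\lambda\gamma_i,\qquad T_i\le|b_i\cdot t|\le\lambda T_i. \tag{6}$$

Let $\varphi$ and $\psi$ be smooth even densities supported in the unit balls of $\mathbb R^d$ and $\mathbb R$. Choose them so that their Fourier transforms are nonnegative, and at least $1/2$ on the ball of radius $\lambda$. The Poisson summation formula gives

$$\Psi_i(y):=\sum_{k\in\mathbb Z}\psi^{ft}\Big(\frac{y-k}{\gamma_i}\Big)=\gamma_i\sum_{k\in\mathbb Z}\psi(\gamma_ik)e^{2\pi iky}.$$

Define $G_0$ by

$$G_0^{ft}(t)=\frac{\varphi^{ft}(t/H)}{|B|}\prod_{i=1}^r\Big(\frac{b_i\cdot t}{T_i}\Big)^2\psi^{ft}\Big(\frac{b_i\cdot t}{T_i}\Big)\Psi_i(b_i\cdot t).$$

Then $|B|G_0$ is the convolution of $\varphi_H$ with $2r$ real measures of total variation $O(1)$. These measures are carried by the segments $[-1,1]b_i/T_i$ and $[-1,1]b_i/\gamma_i$. Hence $\|G_0\|_1\lesssim1/|B|$ and $\operatorname{supp}G_0\subset(2r+1)C^\circ$. Also $\int G_0=G_0^{ft}(0)=0$.

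Put $\rho(t)=1+\max\{|t|/H,\ \max_i\|b_i\cdot t\|/\gamma_i\}$. Lemma 2(ii) implies $\int\rho^{-d-r-1}\lesssim|B|$. The rapid decay of $\varphi^{ft}$ and $\psi^{ft}$ gives

$$|G_0^{ft}(t)|\lesssim|B|^{-1}\rho(t)^{-d-2r-1}\prod_i\min\{1,|b_i\cdot t|/T_i\}. \tag{7}$$

In particular, $\|G_0\|_\infty\lesssim1$. So the derivatives of order $j$ of

$$G_1=G_0*\varphi_H,\qquad\bar G_1=|G_0|*\varphi_H$$

are $O(H^j)$. Moreover $G_1^{ft}\ge0$ everywhere, and $G_1^{ft}\gtrsim1/|B|$ on $t^*+B$ by (6). Thus $G_1(0)\gtrsim1$.

Let $k=\lceil s\rceil$. Choose $c_1,\dots,c_k$ with $\sum_lc_l=1$ and $\sum_lc_ll^j=0$ for $1\le j<k$, and set

$$G(u)=\sum_{l=1}^kc_l\frac{G_1(lu)}{G_1(0)},\qquad\bar G(u)=\sum_{l=1}^k|c_l|\frac{\bar G_1(lu)}{G_1(0)}.$$

Taylor's formula gives $|G(u)-1|\lesssim\min\{1,(H|u|)^k\}$. This proves (i) and (ii).

Since $\rho(t)\le l\rho(t/l)$, the bound (7) also holds for $G^{ft}$. Combining it with $|f_\delta^{ft}(t)|\le\prod_i\|b_i\cdot t\|/|b_i\cdot t|$, we find

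$$|G^{ft}f_\delta^{ft}|\lesssim|B|^{-1}\rho^{-d-r-1}\prod_i(\gamma_i/T_i).$$

Plancherel's formula now gives (iii). □

**Theorem 2** *For every noise (2), all $n\ge1$, $H\ge1$ and $\gamma\in(0,1]^r$,*

$$R_n\gtrsim\min\big\{H^{-s},\ |B(H,\gamma)|,\ (A(H,\gamma)/n)^{1/2}\big\}. \tag{8}$$

*Consequently $R_n\gtrsim H_n^{-s}$. For $f_X(x)$, these bounds hold even over a fixed ball of the global Hölder space of order $s$.*

*Proof* Assume $x=0$, and let $\tau$ be the right side of (8) times a small constant $c$. By Le Cam's method (Tsybakov 2009, Theorem 2.2), it suffices to find two members of $\mathcal P$ whose target values differ by $\gtrsim\tau$ and whose samples are at total variation distance at most $1/2$.

Let $f_1$ be the average of two densities. The first is a fixed density in $C_c^\infty$ that equals a positive constant on the unit ball. The second is the uniform density on $(4r+3)C^\circ$ convolved with $\varphi$. Then $f_1$ has uniformly bounded derivatives, is constant on the unit ball, and has $f_1(0)\sim1$. Since $\operatorname{supp}f_\delta\subset rC^\circ$,

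$$f_1*f_\delta\gtrsim1/|C^\circ|\gtrsim|C|\quad\text{on }\operatorname{supp}(G*f_\delta). \tag{9}$$

*The design density.* Take $Y=0$ and

$$f_\pm=c_0(f_1+\tau\bar G\pm\tau G).$$

By Lemma 3(i) and $\tau\le|B|$, these are densities for a common constant $c_0\sim1$. By Lemma 3(ii) and $\tau\le H^{-s}$, they lie in a fixed Hölder ball. Also $f_\pm(0)\gtrsim1$ and $f_+(0)-f_-(0)=2c_0\tau$. By (9) and Lemma 3(iii), the $\chi^2$ divergence for one observation is

$$\lesssim\tau^2\|G*f_\delta\|_2^2/|C|\lesssim\tau^2/A\le c^2/n. \tag{10}$$

For small $c$, the two samples are therefore at total variation distance at most $1/4$.

*The regression function.* Let $f_\varepsilon$ be the convolution of $e^{-|y|}/2$ with the density proportional to $(\sin y/y)^6$. It is even, has a finite fourth moment, and satisfies $|f_\varepsilon'|\le f_\varepsilon$. Its Fourier transform has compact support, so $\chi*f_\varepsilon=f_\varepsilon$ for some real even Schwartz function $\chi$. Put

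$$\sigma(z)=\chi(z-\tau)-\chi(z+\tau),\qquad F=f_1(0)G-f_1.$$

The function $\sigma$ is odd, and

$$\int(1+z^2)|\sigma(z)|dz\lesssim\tau,\qquad\tau\|F\|_1\lesssim1,\qquad\tau|F(u)|\lesssim|u|^s. \tag{11}$$

We first let the regression value be a random variable $Z$. Give $(X,Z)$ one of the two laws

$$c_0'\big[f_1(u)\,du\,\mathbf 1_{\pm\tau}(dz)+(F(u)\sigma(z))^\pm\,du\,dz\big],$$

where $\mathbf 1_{\pm\tau}$ is a unit point mass and $(\cdot)^\pm$ denotes the positive or negative part. Both laws have the same normalizing constant $c_0'\sim1$ and the same design density

$$f_X=c_0'\big(f_1+\tfrac12\|\sigma\|_1|F|\big).$$

With $Y=Z+\varepsilon$, the two densities of $(W,Y)$ differ by

$$c_0'f_1(0)\,(G*f_\delta)(w)\,[f_\varepsilon(y-\tau)-f_\varepsilon(y+\tau)].$$

The bracket is $O(\tau f_\varepsilon(y))$. Where this difference is nonzero, both densities are $\gtrsim|C|f_\varepsilon(y)$ by (9). So (10) holds again.

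Next we remove the randomization, in the spirit of Dvoretzky et al. (1951). Partition each dyadic shell around $0$ into cells of diameter at most $\eta$. The law of $X$ has no atoms. Hence there are measurable functions $m_\pm$ such that $m_\pm(X)$ and $Z$ have the same conditional law given each cell. Set $m_\pm(0)=\pm\tau$.

The laws of $(X,m_\pm(X))$ and $(X,Z)$ can be coupled so that the second coordinates agree and the first ones differ by at most $\eta$. Replacing $Z$ by $m_\pm(X)$ thus changes the law of the sample by at most

$$n\sup_{|y|\le\eta}\|f_\delta-f_\delta(\cdot-y)\|_1$$

in total variation. This is below $1/8$ for small $\eta$.

It remains to check that both models belong to $\mathcal P$. By (11), $EY^2\lesssim1$ and $|f_X(u)-f_X(0)|\lesssim|u|^s$. Moreover $f_X(0)\sim1$, and

$$\int_{|u|\le h}|m_\pm\mp\tau|f_X\le E\big[|Z\mp\tau|;\,|X|\le2h\big]\lesssim\tau\int_{|u|\le2h}|F|\lesssim h^{d+s}.$$

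So (3) holds for $f_X$ and $m_\pm f_X$ with constant polynomials. Since $m_+(0)-m_-(0)=2\tau$, this proves (8).

Finally, take $H=2H_n$ and a $\gamma$ with $|B|\ge H^{-s}$ and $A\ge V(H)/2$. Then (8) gives $R_n\gtrsim H_n^{-s}$. □

*Remark 2* The functions $m_\pm$ are rough away from $x$. If one assumes only $E(\varepsilon|X)=0$, as Fan and Truong (1993) do, then (8) holds with $|m|\le1$ and with $f_X$ and $p$ globally Hölder. Indeed, take $Y\in\{-1,1\}$, $f_X=(f_++f_-)/2$ and $p=\pm(f_+-f_-)/2$, and apply (10).

## 4 Exact rates for two uniform errors

In this section $d=1$ and $\delta=U_1+\theta U_2$ with $\theta>0$. Let $q_k$ be the denominators of the convergents of $\theta$. For $H\ge1$, let $q\le H<q'$ be consecutive denominators, with $q'=\infty$ if the continued fraction ends at $q$. The corresponding convergent $a/q$ is in lowest terms and satisfies (Khinchin 1964)

$$1/(2q')\le|q\theta-a|\le1/q'. \tag{12}$$

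Define

$$S(H)=\min\Big\{\frac{qq'^2}{H^2},\ \max\Big(\frac{H^{2s+2}}{q^3},\,H^{(s+1)/2}\Big)\Big\},\qquad H_n^*=\inf\{H\ge1:H^{2s+5}S(H)\ge n\}.$$

**Theorem 3** *For every $\theta>0$ and $s>0$, $R_n\sim(H_n^*)^{-s}$.*

*Proof* Put

$$\tilde q=\min\{q,H^{(s+1)/2}\},\qquad N_0=H^{s+1}/\tilde q,\qquad N=\min\{qq'/H,\,N_0\}.$$

If $\tilde q<q$, then $N=N_0=\tilde q$. Checking this case and the case $\tilde q=q$, we get

$$S(H)=N^2/\tilde q,\qquad N\ge\tilde q=\min\{q,N_0\}. \tag{13}$$

It suffices to prove, for large $H$, that

$$\min\big\{H^{-s},(H^5S(H)/n)^{1/2}\big\}\lesssim R_n\lesssim H^{-s}+(H^5S(H)/n)^{1/2}. \tag{14}$$

The theorem follows by taking a suitable $H\in[H_n^*,2H_n^*]$ on the left and $H=H_n^*/2$ on the right.

*Lower bound.* Let $\gamma_1=\gamma_2=1/N$ and $B=B(2H,\gamma)$. For $1\le l\le H/q$, (12) gives $\|lq\theta\|\le H/(qq')\le1/N$. Hence $B$ contains an interval of length $\gtrsim1/N$ with endpoint $lq$. Together with Lemma 2(i), this gives $T_1,T_2\gtrsim H$ and

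$$|B|\gtrsim\max\Big\{\frac H{qN},\frac H{N^2}\Big\}\ge\frac H{\tilde qN}\ge H^{-s}.$$

Since $|C|\sim1/N$, we have $A\gtrsim H^5N^2/\tilde q$. Theorem 2 gives the left side of (14).

*Upper bound.* We apply Lemma 1 with $H/4$ in place of $H$. The logarithm of Theorem 1 is avoided by using cancellation across simple zeros.

Let $\mathcal Z=\mathbb Z\cup\theta^{-1}\mathbb Z$. For $z\in\mathcal Z$, let $I_z$ be the interval of points whose nearest element of $\mathcal Z$ is $z$. Put $g_z=0$ if $z$ belongs to both progressions. Otherwise let $g_z$ be the distance from $z$ to $\mathcal Z\setminus\{z\}$.

Call $z\ne0$ crowded if $g_z\le1/N_0$. For crowded $z$, delete from $I_z$ the points with $|t-z|<1/N_0$. For the other $z\ne0$, delete the points with $|t-z|<\eta:=H^{-s-1}/2$. Let $L_z$ be the part of (4) coming from the rest of $I_z$. We claim that

$$\|L_0\|_\infty\lesssim1,\qquad\|L_z\|_\infty\lesssim z^2\min\{N_0,1/g_z\}\quad(z\ne0). \tag{15}$$

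The first bound holds because $|f_\delta^{ft}|\gtrsim1$ on $I_0$. For $z\ne0$, we have $1/|f_\delta^{ft}(t)|\lesssim z^2/(t-z)^2$ on $I_z$. This settles the crowded zeros, and also the range $|t-z|>g_z/2$ for the others.

For $z$ not crowded, $(t-z)/f_\delta^{ft}(t)$ is holomorphic and $O(z^2/g_z)$ on the disc $|t-z|\le3g_z/4$. By Cauchy's estimate, the function $\xi(t)=K^{ft}(4t/H)(t-z)/f_\delta^{ft}(t)$ satisfies $|\xi|+g_z|\xi'|\lesssim z^2/g_z$ for real $t$ with $|t-z|\le g_z/2$. Hence, uniformly in $u$,

$$\Big|\int_{\eta\le|t-z|\le g_z/2}\frac{e^{2\pi itu}\xi(t)}{t-z}dt\Big|\le2|\xi(z)|\Big|\int_\eta^{g_z/2}\frac{\sin2\pi yu}{y}dy\Big|+g_z\sup|\xi'|\lesssim\frac{z^2}{g_z}.$$

This proves (15).

Associate with each relevant $z\ne0$ its nearest integer $j$. Then $|j|\le H/2$, and each $j$ occurs $O(1)$ times. We have $g_z\gtrsim\|j\theta\|$, and $g_z\gtrsim1$ if $j=0$. By (12), $|j\theta-ja/q|\le1/(2q)$. Therefore

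$$\|j\theta\|\ge\tfrac12\|ja/q\|,\qquad\text{and}\qquad\|j\theta\|\ge\frac{|j|}{2qq'}\quad\text{if }q\mid j. \tag{16}$$

Each residue of $ja$ modulo $q$ occurs $O(H/q)$ times. So the number of crowded zeros is $\lesssim(H/q)(1+q/N_0)\lesssim H/\tilde q$, and

$$|D|\lesssim\frac H{\tilde qN_0}+H\eta\lesssim H^{-s}.$$

Treating the multiples of $q$ separately, (13), (15) and (16) give

$$\sum_z\|L_z\|_\infty^2\lesssim\frac{H^5}q\sum_{l=1}^{q}\min\{N_0,q/l\}^2+\frac{H^5}qN^2\lesssim H^5\tilde q+\frac{H^5N^2}q\lesssim H^5S(H).$$

Lemma 1 now gives the right side of (14). □

For irrational $\theta$, let $\nu=\limsup_k\log q_{k+1}/\log q_k\in[1,\infty]$. Then $\nu+1$ is the irrationality exponent of $\theta$, and $\nu=\infty$ for Liouville numbers.

**Corollary 1** *(i) If $\theta$ is rational, then $R_n\sim n^{-s/(4s+7)}$.*

*(ii) If $\theta$ is badly approximable, then $R_n\sim n^{-s/(2s+5+\min\{1,(s+1)/2\})}$.*

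*(iii) For every irrational $\theta$,*

$$\liminf_{n\to\infty}\frac{\log(1/R_n)}{\log n}=\frac s{2s+5+\kappa(\nu)},\qquad\limsup_{n\to\infty}\frac{\log(1/R_n)}{\log n}=\frac s{2s+5+\min\{1/\nu,(s+1)/2\}},$$

*where*

$$\kappa(\nu)=\min\Big\{2\nu-1,\ \max\Big(\frac{s+1}2,\ 2s+2-\frac{3(s+2)}{\nu+2}\Big)\Big\}.$$

*Proof* In case (i), $q$ is eventually constant and $q'=\infty$. In case (ii), $q\sim q'\sim H$. Both claims follow from Theorem 3.

For (iii), note that $S(H)\ge\tilde q$ by (13), with equality in the limit $H\uparrow q'$. This has two consequences. First, the lower limit of $\log S(H)/\log H$ is $\min\{1/\nu,(s+1)/2\}$. Second, $H^{2s+5}S(H)$ has no downward jumps, so it is increasing. The lower and upper limits of $\log n/\log H_n^*$ are therefore those of $2s+5+\log S(H)/\log H$.

To find the upper limit, write $q'=q^w$ and $q=H^y$, where $1/w<y\le1$. Then

$$\frac{\log S(H)}{\log H}=\min\Big\{(2w+1)y-2,\ \max\Big(2s+2-3y,\frac{s+1}2\Big)\Big\}.$$

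The two nonconstant linear functions meet at $y_0=(s+2)/(w+2)$, so this expression is at most $\kappa(w)$. If $y_0\ge\min\{1,(s+1)/2\}$, equality holds at $y=1$. Otherwise $w(s+1)>2$, so $y_0>1/w$ and equality holds at $y_0$. Since $\kappa$ is continuous and nondecreasing on $[1,\infty]$, the upper limit is $\kappa(\nu)$. □

## 5 Rates for several uniform errors

We now evaluate (5) in two opposite situations. In the first, $d=1$ and the widths are far from any rational relation. More precisely, for every $\eta>0$ there is $c_\eta>0$ such that

$$\prod_{l\ne i}\|jb_l/b_i\|\ge c_\eta j^{-1-\eta}\qquad(j\ge1,\ 1\le i\le r). \tag{17}$$

By the Borel–Cantelli lemma, (17) holds for almost all $(b_1,\dots,b_r)$. By Schmidt (1970), it holds whenever the $b_i$ are algebraic and linearly independent over $\mathbb Q$.

**Theorem 4** *Let $d=1$, $r\ge2$, and assume (17). With $\kappa_r=\min\{1,(s+1)(1-1/r)\}$,*

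$$R_n=n^{-s/(2s+2r+1+\kappa_r)+o(1)}.$$

*Proof* By Theorems 1 and 2, it suffices to show that $V(H)=H^{2r+1+\kappa_r+o(1)}$. Fix a small $\eta>0$, on which the constants may depend. Relabel so that $\gamma_1$ is the smallest coordinate of $\gamma$, and put $\Gamma=\gamma_2\cdots\gamma_r$. Then $|C|\sim\gamma_1$.

Every $t\in B$ lies within $O(\gamma_1)$ of a point $j/b_1$ with $|j|\lesssim H$ and $\|jb_l/b_1\|\lesssim\gamma_l$ for all $l\ge2$. The vectors $(jb_l/b_1)_{l\ge2}$ thus lie, modulo one, in a box of volume $O(\Gamma)$. Apply (17) to differences of two such $j$. It shows that a sub-box whose volume is a small multiple of $H^{-1-\eta}$ contains at most one of these vectors. Hence

$$|B|\lesssim\gamma_1(1+H^{1+\eta}\Gamma). \tag{18}$$

If only $j=0$ occurs, then $T_i\lesssim\gamma_1$ and $A\lesssim1$. Otherwise (17) gives $\Gamma\gtrsim H^{-1-\eta}$, and (18) gives $A\lesssim H^{2r+1+\eta}/\Gamma$. In this case the constraint $|B|\ge H^{-s}$ also forces

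$$H^{-s-1-\eta}\lesssim\gamma_1\Gamma\le\Gamma^{r/(r-1)}.$$

So $1/\Gamma\lesssim H^{\kappa_r+\eta}$, and $V(H)\lesssim H^{2r+1+\kappa_r+2\eta}$.

Conversely, take all $\gamma_i$ equal, with $\Gamma=H^{\eta-\kappa_r}$. Lemma 2(i) gives $|B|\gtrsim H\gamma_1\Gamma\ge H^{\eta-s}$. By (18), $|B(H^{1-\eta},\gamma)|=o(|B|)$, so $T_i\gtrsim H^{1-\eta}$. Therefore $V(H)\gtrsim H^{2r+1+\kappa_r-(2r+1)\eta}$ for large $H$. □

*Remark 3* For three widths $1,\theta_2,\theta_3$ and $s>1$, the bound $R_n\lesssim n^{-s/(2s+8)}$ would refute Littlewood's conjecture, which asserts that $\liminf_jj\|j\theta_2\|\|j\theta_3\|=0$.

Indeed, suppose that this product is at most $\eta$ for some large $j$. Choose $\gamma_l\in[2\|j\theta_l\|,1]$ for $l=2,3$ with $\gamma_2\gamma_3=4\eta/j$. Put $\gamma_1=\min\{\gamma_2,\gamma_3\}$ and $H=2j$. Then $|B|\gtrsim\gamma_1\ge4\eta/j$ and $A\gtrsim j^8/\eta^2$. For $n=\lfloor j^{2s+8}/\eta^2\rfloor$, Theorem 2 gives $R_n\gtrsim(\eta^2n)^{-s/(2s+8)}$, with a constant independent of $\eta$.

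In the second situation, the dimension is arbitrary and the directions are commensurable.

**Theorem 5** *Suppose that all $b_i$ belong to one lattice in $\mathbb R^d$. Let $v$ be the maximum of $\#\{i:b_i\in\mathcal V\}/\dim\mathcal V$ over nonzero subspaces $\mathcal V$. Then*

$$n^{-s/(2v(s+d)+2r-d)}\lesssim R_n\lesssim n^{-s/(2v(s+d)+2r-d)}(\log n)^r.$$

*Proof* The set $B$ contains the translates of $C$ by all dual lattice points of norm at most $H-1$. With Lemma 2(iii), this gives $|B|\sim H^d|C|$ and $T_i\sim H$ for large $H$. Thus

$$A\sim H^{2r+d}|C|^2\prod_i\gamma_i^{-2}.$$

Order the indices so that $\gamma_1\le\dots\le\gamma_r$. Let $\mathcal I$ be the set of $i$ for which $b_i$ is not spanned by its predecessors. The body $C$ lies between two constant multiples of the parallelepiped $\{t:|b_i\cdot t|\le\gamma_i,\ i\in\mathcal I\}$. So $|C|\sim\prod_{i\in\mathcal I}\gamma_i$.

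For every $y>0$, the definition of $v$ gives

$$\#\{i:\gamma_i<e^{-y}\}\le v\,\#\{i\in\mathcal I:\gamma_i<e^{-y}\}.$$

Integrating over $y$, we obtain $\prod_i\gamma_i\ge\prod_{i\in\mathcal I}\gamma_i^v$. Equality holds if $\gamma_i$ takes one common value for the $b_i$ in a maximizing subspace, and equals $1$ for the others.

Consequently $A\lesssim H^{2r+d}|C|^{2-2v}$, and this order is attained. Since $v\ge1$, the constraint $|B|\ge H^{-s}$ yields $V(H)\sim H^{2r+d+2(v-1)(s+d)}$. Now apply Theorems 1 and 2. □

*Remark 4* For $r$ equal widths on the line, the exponent is $s/(2rs+4r-1)$. The lower bound holds over a global Hölder ball. So for $r\ge2$, the additional tail condition in Corollary 1 of Goldenshluger and Kim (2021) cannot be removed.

With $v_l$ equal uniform errors along the $l$th axis, the noise is of the type studied by Guo and Liu (2017), and $v=\max_lv_l$. Other lattice directions can give fractional values. For example, $(1,0),(0,1),(1,1)$ give $v=3/2$.

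## 6 Concluding remarks

Theorems 1 and 2 give the cost of dropping compact support for every noise (2). The three terms in (8) come from the smoothness at $x$, the total mass of the design, and the information in the sample. In the situation of Theorem 4, the cost is at most half a degree of ill-posedness, up to a factor $n^{o(1)}$, however many errors are added. For commensurable widths it grows with both $r$ and $s$.

The general result leaves a logarithmic gap, which Theorem 3 closes for two errors on the line. Remark 3 shows that the finer behaviour for three errors is tied to Littlewood's conjecture. Our estimators use the value of $s$, and we have not studied adaptation to it.
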